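# Optimal Strategies for Learning the Prior of the Infinite-armed Bernoulli Bandit: An Adaptivity Gap at Wasserstein Order 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely many Bernoulli arms have success probabilities drawn independently from an unknown distribution $F$ on $[0,1]$. The strategy of Hung (2012) begins by estimating $F$. We determine, up to constant factors, the smallest worst-case error of such a learning stage with $N$ trials, in the Wasserstein distance of every order $1\le q<\infty$. For $q\ne3/2$ it is $N^{-1/\max(3,2q)}$, and a schedule fixed in advance attains it. For $q=3/2$ it is $N^{-1/3}(\log\log N)^{2/3}$, whereas the best strategies that stop each arm on its own outcomes have error of order $N^{-1/3}(\log N)^{1/3}$. Thus $3/2$ is the only order at which letting one arm guide the sampling of another gains more than a constant factor. The lower bounds hold for every finite horizon when $N$ bounds only the expected number of failures.

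*Keywords:* Bandit problem, Bernoulli arms, prior distribution, adaptive sampling, Wasserstein distance

## 1. Introduction

Let the success probabilities $p_1,p_2,\ldots$ of infinitely many Bernoulli arms be independent draws from an unknown prior $F$. For a horizon of $n$ trials, Hung (2012) proposed the "empirical non-recalling $m$-run strategy". Its learning stage plays $k$ arms $k$ times each, with $k^2\approx2\sqrt n$, and estimates $F$ by the empirical distribution of the success proportions. The remaining trials are played on the basis of this estimate. We ask how far the learning stage can be improved.

A *learning strategy* selects arms sequentially, possibly at random, stops after a bounded number of trials, and reports a distribution $\hat F$ on $[0,1]$. It has *budget* $N$ if its expected number of trials is at most $N$ under every prior. Its *error* is
$$\sup_F\{E\,W_q^q(\hat F,F)\}^{1/q},\qquad W_q^q(P,P')=\int_0^1|P^{-1}(u)-P'^{-1}(u)|^q\,du .$$
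A larger $q$ gives more weight to a small fraction of arms being placed far from their true values.

A strategy is *arm-wise* if, given its randomization, the number $T_i$ of trials on arm $i$ is a stopping time for the outcomes of that arm alone. An example is a truncated $k$-failure rule applied to each of a fixed set of arms. A strategy is *preassigned* if the $T_i$ are constants. In Hung's application to data routing, an arm-wise strategy probes each link separately, while a general strategy can use what it has seen on other links.

The infinite-armed problem was studied by Berry et al. (1997), and sharp failure counts for regular priors were obtained by Bonald and Proutière (2013) and Chan and Hu (2018). For estimating $F$ from equally many trials per arm, Tian et al. (2017) and Vinayak et al. (2019) found minimax rates in $W_1$. Kim et al. (2024) bounded the $W_q$ error, $1\le q\le2$, of the empirical distribution under a total budget. The closest work is the preprint *Replication Counts for Estimating a Distribution of Means* (arXiv:2612.50815), which studies the allocation of a budget and proves Wasserstein lower bounds for sequential designs. We claim no novelty for $q=1$.

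Adaptive allocation has also been studied for a single functional of $F$; see Giles and Haji-Ali (2019), Lee and Valiant (2021), and the preprints arXiv:2612.41514 and arXiv:2612.50848. The last of these combines perturbations at several scales around one point, a device that also occurs in our lower bound.

To our knowledge, the optimal rates for $q>1$ have not been determined. The following heuristic explains the role of $3/2$. If the support of $F$ has a gap of width $\delta$, an error $\eta$ in the mass to its left adds about $\eta\delta^q$ to $W_q^q$. With $1/\delta$ such gaps, $N$ trials give $\eta\approx(N\delta)^{-1/2}$, for a total of $\delta^{q-3/2}N^{-1/2}$. At $q=3/2$ all widths are equally harmful. An arm-wise strategy must divide its budget among about $\log N$ widths. A general strategy can first locate the gaps, whose total length is at most one.

In Section 2 we prove the lower bounds, using priors on a Cantor-type set to obtain the iterated logarithm. In Section 3 we construct two strategies that attain them. In Section 4 they are compared with equal allocation, and the consequence for the bandit problem is stated. Section 5 concludes.

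## 2. Lower Bounds for Arbitrary Strategies

### 2.1. Preliminaries

We write $A\lesssim B$ if $A\le CB$ with $C$ depending at most on $q$, and $A\asymp B$ if the inequality holds both ways. Throughout, $N$ is sufficiently large. A distribution function and its measure share one symbol.

Put $M=[1/4,3/4]$. Let $\mathcal F_0$ be the class of priors whose density is $0$ on $[0,1/4)$, at most $5$ on $M$, and $2$ on $(3/4,1]$. If arm $i$ yields $X_i$ successes in $T_i$ trials, put
$$\ell_i(p)=p^{X_i}(1-p)^{T_i-X_i},\qquad Z_i(p)=\{T_i+(\ell_i'(p)/\ell_i(p))^2\}^{1/2},\qquad Z_i=Z_i(p_i).$$
Given all the parameters, $X_i-T_ip_i$ is the final value of a martingale, with second moment $p_i(1-p_i)E(T_i\mid p_1,p_2,\ldots)$. Since $\ell_i'/\ell_i=(X_i-T_ip)/\{p(1-p)\}$, every strategy satisfies
$$\sum_iE\{1_M(p_i)Z_i^2\}\le7\sum_iE\{1_M(p_i)T_i\}\le28\,E(\text{number of failures}).\tag{1}$$

**Lemma 1.** *Let $Q\subseteq M$ be a closed interval of length $h$. Let $\nu$ be a signed measure on $Q$ with $|\nu|\le F$ and $\int d\nu=\int p\,d\nu=0$. Then*
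$$\Big|\int\ell_i\,d\nu\Big|\lesssim\int_Q\min\{1,h^2Z_i(p)^2\}\,\ell_i(p)\,dF(p).$$

*Proof.* Let $z=\min_QZ_i(p)$. The claim is immediate if $hz\ge1$, so let $hz<1$. On $Q$ we have $|(\log\ell_i)''|\le16T_i\le16z^2$, and hence $|(\log\ell_i)'|\le17z$. Thus $\ell_i$ varies by a factor of at most $e^{17}$ on $Q$, and $|\ell_i''|\lesssim z^2\ell_i$. Subtracting a tangent line from $\ell_i$ gives $|\int\ell_i\,d\nu|\lesssim h^2z^2\int_Q\ell_i\,dF$. Finally, $h^2z^2\le\min\{1,h^2Z_i(p)^2\}$ on $Q$. ∎

### 2.2. Lower Bounds

All the bounds come from one construction. Fix positive integers $K,j,\Gamma$ with $\Gamma\le b:=2\cdot4^j+1$, and divide $M$ into $K$ equal intervals. In each of $\Gamma$ rounds, split every current interval $I$ into $b$ pieces of equal length $\delta_I$. Label them $d=-4^j,\ldots,4^j$ from left to right and delete piece $0$. We call this piece the *gap* of $I$ and write $x_I$ for its midpoint. In this section, sums over $I$ run over all intervals that are split.

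Let $\Lambda$ be the uniform measure of mass $1/2$ on the remaining set. Its density is $(1-1/b)^{-\Gamma}\le3$. The retained pieces of $I$ have equal $\Lambda$-mass, which is at least $\delta_I$. On each of them $\Lambda$ is symmetric about the midpoint.

For $0\le u<j$ define
$$\psi_u(d)=\begin{cases}-2\,\mathrm{sgn}(d),&4^u\le|d|<2\cdot4^u,\\ \mathrm{sgn}(d),&2\cdot4^u\le|d|<4^{u+1},\ d\text{ even},\\0,&\text{otherwise.}\end{cases}$$
Pairing $d$ with $2d$ shows that
$$\sum_d\psi_u(d)=\sum_dd\,\psi_u(d)=0,\qquad\sum_{d<0}\psi_u(d)=4^u.\tag{2}$$
Let $\nu_{I,u}$ equal $\psi_u(d)\Lambda$ on piece $d$ of $I$, and zero outside $I$. Put $\nu_I=\sum_u4^{-u}\nu_{I,u}$. The $\psi_u$ have disjoint supports, so $|\nu_I|\le2\Lambda$.

For $|\theta_I|\le1/(4\Gamma)$, let $F_\theta$ equal $\Lambda+\sum_I\theta_I\nu_I$ on $M$ and have density $2$ on $(3/4,1]$. Then $\Lambda/2\le F_\theta\le3\Lambda/2$ on $M$, so $F_\theta\in\mathcal F_0$. Give the $\theta_I$ independent densities proportional to $\cos^2(2\pi\Gamma\theta_I)$, and let $\mathbb E$ include the average over $\theta$. Put
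$$\omega_I(z)=\sum_{u<j}\min\{4^u\delta_Iz,\,(4^u\delta_Iz)^{-1}\},$$
$$B_I=\sum_i\mathbb E\{1_I(p_i)Z_i^2\omega_I(Z_i)^2\},\qquad B=\sum_IB_I .$$

**Lemma 2.** *Every learning strategy satisfies*
$$\mathbb E\,W_q^q(\hat F,F_\theta)\gtrsim j\Big(\sum_I\delta_I^{2q/3}\Big)^{3/2}\Big(B+\Gamma^2\sum_I\delta_I^{-2}\Big)^{-1/2}.\tag{3}$$

*Proof.* Given the randomization, the likelihood is $\prod_i\int\ell_i\,dF_\theta$. Its score in $\theta_I$ is $\sum_i\xi_i$, where $\xi_i=\int\ell_i\,d\nu_I/\int\ell_i\,dF_\theta$ is the posterior mean of $(d\nu_I/dF_\theta)(p_i)$. As trials accumulate, these posterior means are bounded martingales starting at zero, and only one of them moves at each trial. They are therefore orthogonal.

By Eq. (2), Lemma 1 applies to $\nu_{I,u}/4$, with an interval $Q$ of length at most $8\cdot4^u\delta_I$. Summing over $u$ gives
$$|\xi_i|\lesssim\delta_I\,E_\theta\{1_I(p_i)Z_i\omega_I(Z_i)\mid\text{data}\}.$$
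Let $U_I$ be the derivative in $\theta_I$ of the log joint density of $\theta$ and the data. The density of $\theta_I$ has Fisher information $16\pi^2\Gamma^2$. Orthogonality and Jensen's inequality give
$$\mathbb E\,U_I^2\lesssim\Gamma^2+\delta_I^2B_I .$$

We now adapt the proof of the van Trees inequality (Gill and Levit, 1995) to absolute error. For fixed data, $\eta_I=F_\theta(x_I)-\hat F(x_I)$ is affine in $\theta_I$, with slope at least $j\delta_I$ by Eq. (2). Let $c(y)=\max\{-\varepsilon,\min(y,\varepsilon)\}$. Integration by parts yields
$$j\delta_I\,\mathbb P(|\eta_I|<\varepsilon)\le-\mathbb E\{c(\eta_I)U_I\}\le\varepsilon(\mathbb E\,U_I^2)^{1/2}.$$
For $\varepsilon=j\delta_I/\{2(\mathbb E\,U_I^2)^{1/2}\}$ this gives $\mathbb P(|\eta_I|\ge\varepsilon)\ge1/2$. Hence
$$\mathbb E|\eta_I|\gtrsim j\,C_I^{-1/2},\qquad C_I=B_I+\Gamma^2\delta_I^{-2}.$$

Couple $F_\theta$ and $\hat F$ through their quantile functions. The two coupled points are separated by $x_I$ with probability $|\eta_I|$. In that event the segment between them covers half of the gap of $I$. The gaps are disjoint, so
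$$W_q^q(\hat F,F_\theta)\ge\sum_I(\delta_I/2)^q|\eta_I|.\tag{4}$$
Eq. (3) now follows from Hölder's inequality,
$$\sum_I\delta_I^{2q/3}\le\Big(\sum_I\delta_I^qC_I^{-1/2}\Big)^{2/3}\Big(\sum_IC_I\Big)^{1/3}.\qquad∎$$

**Theorem 1.** *Suppose a learning strategy produces at most $N$ expected failures under every $F\in\mathcal F_0$. Let $R_q=\sup_{F\in\mathcal F_0}E\,W_q^q(\hat F,F)$. Then*

*(a) $R_q\gtrsim N^{-\min(q/3,\,1/2)}$ for every $q\ge1$;*

*(b) $R_{3/2}\gtrsim N^{-1/2}\log\log N$;*

*(c) $R_{3/2}\gtrsim N^{-1/2}(\log N)^{1/2}$ if the strategy is arm-wise.*

*Proof.* For fixed $p$, the numbers $4^u\delta_I$ with $I\ni p$ and $u<j$ differ from each other by factors of at least $4$. Thus $\sum_I1_I(p)\omega_I(z)\le8/3$ for all $z$, and Eq. (1) gives $B\lesssim N$.

For (a), take $j=\Gamma=1$. Then Eq. (3) reads
$$R_q\gtrsim K^{3/2-q}(B+K^3)^{-1/2}.\tag{5}$$
The choices $K=\lceil N^{1/3}\rceil$ and $K=1$ give the claim.

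For (b), take $K=1$, $\Gamma=b$, and the largest $j$ with $b^{3b+2}\le N$. Then $j\asymp\log\log N$, and
$$\sum_I\delta_I=\tfrac12\{1-(1-1/b)^b\}\ge\tfrac14 .$$
At most $b^b$ intervals are split, each with $\delta_I\ge b^{-b}/2$. Hence $\Gamma^2\sum_I\delta_I^{-2}\le4N$, and Eq. (3) gives the claim.

For (c), take $j=\Gamma=1$ again, so that $\delta_I=1/(18K)$. For an arm-wise strategy, the law of $Z_i$ given $p_i$ does not depend on the prior. Let $F^\circ\in\mathcal F_0$ have density $1$ on $M$. Then
$$B\le5\sum_iE_{F^\circ}\Big[1_M(p_i)Z_i^2\min\Big\{\frac{Z_i}{18K},\frac{18K}{Z_i}\Big\}^2\Big].$$
By Eq. (1), the sum of the right side over all powers of two $K$ is $O(N)$. Some power of two $K\le N^{1/4}$ therefore has $B\lesssim N/\log N$. Use this $K$ in Eq. (5). ∎

**Remark 1:** Theorem 1 applies in particular to every strategy with budget $N$. It allows recall of earlier arms and any finite horizon.

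## 3. Optimal Learning Strategies for Unknown Priors

The strategies below never use more than $CN$ trials, for an absolute constant $C$. Running them with $N/C$ in place of $N$ meets the budget and changes the bounds only by constants.

### 3.1. Preliminaries

Put $L=\lceil\frac13\log_2N\rceil$. From now on, $I,J,H$ denote half-open dyadic subintervals of $[0,1)$ of length $2^{-s}$, where the *depth* $s$ lies in $\{0,\ldots,L\}$. The midpoint of $I$ is $x_I$, and $cI$ is the concentric interval of length $c|I|$. Let $G$ be the law of the success proportion of a new arm in $4^L$ trials. Hoeffding's inequality gives $W_q(F,G)\lesssim2^{-L}$.

Fix a $C^2$ function $\varphi$ that equals $1$ on $(-\infty,-3]$, equals $0$ on $[3,\infty)$, and lies strictly between $0$ and $1$ elsewhere. Put $\varphi_I(y)=\varphi((y-x_I)/|I|)$ and $\gamma_I=\int\varphi_I\,dG$. For a distribution $\mu$ on $[0,1]$ we use two local densities:
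$$a_I(\mu)=\frac1{|I|}\int\Big(1+\frac{|y-x_I|}{|I|}\Big)^{-3/2}d\mu(y),\qquad g_I(\mu)=\frac1{|I|}\int\varphi_I(1-\varphi_I)\,d\mu .$$
At depth $s$, any sum of these integrands with signs $\pm1$ is bounded by a constant and has Lipschitz constant $O(2^s)$. Summing over the intervals of depth $s$, we therefore have
$$\sum_I|I|a_I(\mu)\lesssim1,\qquad\sum_I|I|\{|a_I(\mu)-a_I(\mu')|+|g_I(\mu)-g_I(\mu')|\}\lesssim2^sW_1(\mu,\mu').\tag{6}$$

Given estimates $\hat\gamma_I$, we report a distribution $\hat F$ on $[0,1]$ that minimizes
$$V(P)=\sum_I|I|^q\big\{(\hat\gamma_I-P(x_I+3|I|))_++(P(x_I-3|I|)-\hat\gamma_I)_+\big\}.$$
This is a finite linear program. We call $\hat F$ the *fit of order $q$*.

**Lemma 3.** *If each $\hat\gamma_I$ has mean $\gamma_I$ and variance $\sigma_I^2$, then*
$$E\,W_q^q(\hat F,F)\lesssim2^{-qL}+\sum_I|I|^q\min\Big\{\sigma_I,\frac{\sigma_I^2}{|I|g_I(G)}\Big\},\tag{7}$$
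*where the minimum is read as $\sigma_I$ if $g_I(G)=0$.*

*Proof.* Let $(X,Y)$ be the quantile coupling of two distributions $P$ and $P'$. If $Y-X\ge8\cdot2^{-L}$, choose a dyadic length $r$ with $8r\le Y-X<16r$. Some $I$ of length $r$ then satisfies $X\le x_I-3r$ and $Y>x_I+3r$. For a given $I$, this event has probability
$$(P(x_I-3r)-P'(x_I+3r))_+\le(P(x_I-3r)-\hat\gamma_I)_++(\hat\gamma_I-P'(x_I+3r))_+ .$$
By symmetry, $W_q^q(P,P')\lesssim2^{-qL}+V(P)+V(P')$. Since $V(\hat F)\le V(G)$, we obtain $W_q^q(\hat F,F)\lesssim2^{-qL}+V(G)$.

Both $G(x_I+3|I|)-\gamma_I$ and $\gamma_I-G(x_I-3|I|)$ are at least $|I|g_I(G)$. The term of $V(G)$ indexed by $I$ is thus at most $|I|^q(|\hat\gamma_I-\gamma_I|-|I|g_I(G))_+$. Apply $(x-m)_+\le\min(x,x^2/m)$ and take expectations. ∎

Let $f_J=\varphi_J-\varphi_{J'}$, where $J'$ is the parent of $J$, and let $f_J=\varphi_J$ for $J=[0,1)$. Then $\gamma_I=\sum_{J\supseteq I}\int f_J\,dG$. We estimate each of these integrals and add the estimates to obtain $\hat\gamma_I$. On $[0,1]$ we have $|f_J|\le1$, $|f_J''|\lesssim|J|^{-2}$, and $f_J(y)=0$ for $|y-x_J|>7|J|$.

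Let $J$ have depth $s$, and let $v\ge1/(L+1)$ be an *intensity*. The first experiment below uses the antithetic differences of multilevel Monte Carlo (see Giles, 2015). The second adds "Russian roulette" weights to concentrate trials near a point, in the spirit of Giles and Haji-Ali (2019).

- **The plain experiment:** For each $u=0,\ldots,2(L-s)$, play $\lceil Nv\,4^{-s}2^{-3u/2}\rceil$ new arms $4^s2^u$ times each. Let $Y$ be an arm's success proportion. For $u\ge1$, let $Y',Y''$ be its proportions in the two halves of these trials. Record $D_0=f_J(Y)$ if $u=0$, and $D_u=f_J(Y)-\{f_J(Y')+f_J(Y'')\}/2$ otherwise. Average the records for each $u$ and add the averages.

- **The screened experiment:** Proceed as above, but first give each arm weight $\rho=1$ and pass it through stages $m=s,s-1,\ldots,1$. Stage $m$ makes $4^{s-m}$ separate trials. It raises an *alarm* if their success proportion is farther than $\tau_m=8|J|2^{4m/3}$ from $x_J$. At an alarm, with probability $7/8$ the arm is dropped and $\rho$ becomes $0$; otherwise $\rho$ is multiplied by $8$. The record is $\rho D_u$, where $D_u$ is computed from further trials if $\rho\neq0$.

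**Lemma 4.** *Both experiments give an unbiased estimate of $\int f_J\,dG$ with variance $\lesssim a_J(F)/(Nv|J|)$. The plain experiment uses $O(Nv)$ trials. The screened experiment uses $O(Nv|J|a_J(F))$ trials in expectation, and at most $2\cdot4^L$ on any arm.*

*Proof.* The means of the $D_u$ telescope to $\int f_J\,dG$. For an arm with parameter $p$, put $h=|p-x_J|$ and $\kappa=1+h/|J|$, so that $\int\kappa^{-3/2}dF=|J|a_J(F)$.

Let $\Theta$ be the largest distance from $p$ of a proportion entering $D_u$, divided by $|J|2^{-u/2}$. By Hoeffding's inequality, each conditional moment of $\Theta$ is bounded. We have $|D_u|\lesssim2^{-u}(1+\Theta^2)$, and $D_u=0$ unless $\kappa\le8+\Theta$. Thus
$$E(D_u^2\mid p)\lesssim4^{-u}\kappa^{-4}.$$

For the screening, let $m_0$ be the number of integers $m\ge1$ with $2\tau_m\le h$. Then $m_0\le s$ and $2^{4m_0/3}\asymp\kappa$. By Chebyshev's inequality, the proportion at stage $m$ misses $p$ by at least $\tau_m/2$ with probability at most $2^{-2m/3}/64$. For $m\ge m_0+3$ we have $\tau_m\ge2h$, so this also bounds the probability of an alarm. It follows that
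$$E(\rho\mid p)=1,\qquad E(\rho^2\mid p)=\prod_m\{1+7P(\text{alarm at }m\mid p)\}\lesssim8^{m_0}\asymp\kappa^{9/4}.$$
Given $p$, the weight is independent of $D_u$. In both experiments, therefore, a record has mean $ED_u$ and second moment $\lesssim4^{-u}|J|a_J(F)$. Dividing by the number of arms and summing over $u$ gives the variance bound.

The plain experiment uses $O(Nv+4^L)=O(Nv)$ trials. In the screened experiment, an arm survives each stage $m\le m_0$ with probability at most $1/8+1/64<1/7$. Given $p$, its expected number of trials is at most
$$\sum_{m\ge m_0}4^{s-m}+\sum_{1\le m<m_0}4^{s-m}7^{m-m_0}+4^s2^u7^{-m_0}\lesssim4^{s-m_0}2^u\asymp4^s2^u\kappa^{-3/2}.$$
Integrating over $p$ and summing over the arms completes the proof. ∎

### 3.2. A Preassigned Strategy

Put
$$w_s=(s+1)^{-2}+(L-s+1)^{-2}+(L+1)^{-1},$$
and write $w_J=w_s$ when $J$ has depth $s$. Since $w_s\le(1+|s-s'|)^2w_{s'}$, we have
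$$\sum_sw_s\le5,\qquad\sum_{s'\le s}2^{s'}/w_{s'}\lesssim2^s/w_s .\tag{8}$$

- **The multilevel strategy:** For each depth $s$, perform the trials of the plain experiment once, on new arms, with intensity $w_s$. Use these trials for every $J$ of depth $s$. Report the fit of order $q$.

This strategy is preassigned and uses $O(N)$ trials. Its schedule does not depend on $q$.

**Theorem 2.** *For $q\ne3/2$ and every $F$, the multilevel strategy has $E\,W_q^q(\hat F,F)\lesssim N^{-\min(q/3,\,1/2)}$.*

*Proof.* Different depths are independent, so Lemma 4 gives $N\sigma_I^2\lesssim\sum_{J\supseteq I}a_J(F)/(w_J|J|)$. By Eqs. (6) and (8), the sum of $|I|\sigma_I^2$ over depth $s$ is $\lesssim2^s/(Nw_s)$. Lemma 3 and the Cauchy–Schwarz inequality give
$$E\,W_q^q(\hat F,F)\lesssim2^{-qL}+N^{-1/2}\sum_{s\le L}2^{s(3/2-q)}w_s^{-1/2}.$$
Use $w_s^{-1/2}\le s+1$ if $q>3/2$, and $w_s^{-1/2}\le L-s+1$ if $q<3/2$. ∎

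At $q=3/2$ we must use the second entry of the minimum in Eq. (7). It is small except where the local density drops. The next lemma shows that such places are scarce, even when all depths are counted together.

**Lemma 5.** *For every distribution $\mu$ on $[0,1]$ there are families $\mathcal H(J)$ of disjoint dyadic subintervals of $J$, called the holes of $J$, with the following properties.*

*(i) If $I\subseteq J$ lies in no hole of $J$, then $a_J(\mu)\lesssim g_I(\mu)$.*

*(ii) Let $A_H=\max\{a_J(\mu):H\in\mathcal H(J)\}$, with $\max\emptyset=0$. Then $\sum_H|H|A_H^\beta\lesssim1$ for $\beta\in\{1/2,2/3\}$.*

*Proof.* We use the three-lattice device of dyadic analysis (Lerner and Nazarov, 2019). For $e\in\{0,1,2\}$, the intervals $e+3\cdot2^{-s}[k,k+1)$, $k\in\mathbb Z$, form a partition that is refined as $s$ increases. For $I$ of depth $s$, let $I^e$ be the cell containing $I$. Each $I^e$ lies in $5I$. One of them equals $3I$, because $2^se$ runs through the residues modulo $3$. Hence
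$$\mu(3I)/|I|\le d_I:=\sum_e\mu(I^e)/|I|\lesssim g_I(\mu).$$

Let $\zeta_s^e(x)$ be $2^s$ times the $\mu$-mass of the cell of depth $s$ containing $x$. Take $x$ uniform on the cell of depth $0$ that contains $[0,1)$. Then $\zeta^e$ is a nonnegative martingale with $\zeta_0^e\le1$. Moreover, $d_I=\sum_e\zeta_s^e(x)$ for $x\in I$.

If $d_J>0$, let $\alpha_J\in2^{\mathbb Z}$ satisfy $\alpha_J\le d_J<2\alpha_J$. Let $\mathcal H_0(J)$ consist of the maximal $H\subseteq J$ with $d_H\le\alpha_J/6$. Let $\mathcal G_\alpha$ be the union of the families $\mathcal H_0(J)$ with $\alpha_J=\alpha$.

Suppose that $H'\subsetneq H$ both belong to $\mathcal G_\alpha$, with $H'\in\mathcal H_0(J')$ and $\alpha_{J'}=\alpha$. Maximality of $H'$ forces $J'\subsetneq H$. Each member of $\mathcal G_\alpha$ containing $x$ thus accounts for a separate downcrossing of $[\alpha/6,\alpha/3]$ by one of the three martingales. Doob's upcrossing inequality, applied to the submartingale $(\alpha/3-\zeta^e)_+$, bounds the expected number of these by $\min(1,\alpha/3)/(\alpha/6)$ for each $e$. Therefore $\sum_{H\in\mathcal G_\alpha}|H|\lesssim\min(1,1/\alpha)$. With $A_H^0=\max\{d_J:H\in\mathcal H_0(J)\}$, we obtain
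$$\sum_H|H|(A_H^0)^\beta\lesssim\sum_{\alpha\in2^{\mathbb Z}}\alpha^\beta\min(1,1/\alpha)\lesssim1.\tag{9}$$

It remains to pass from $d_J$ to $a_J(\mu)$. Let $J^*\supseteq J$ maximize $(|J|/|J^*|)^{1/4}d_{J^*}$. The maximum is positive, since $d_{[0,1)}\ge1$. Classifying $y$ by the smallest $J'\supseteq J$ with $y\in3J'$ gives
$$a_J(\mu)\lesssim\sum_{J'\supseteq J}(|J|/|J'|)^{1/2}d_{J'}\lesssim(|J|/|J^*|)^{1/4}d_{J^*}.\tag{10}$$

If $d_{J^*}\le12d_J$, set $\mathcal H(J)=\mathcal H_0(J)$. Then $a_J(\mu)\lesssim d_J$, and any $I\subseteq J$ lying in no hole has $d_I>d_J/12$. This proves (i) for such $J$, and Eq. (9) bounds their contribution to (ii).

Otherwise set $\mathcal H(J)=\{J\}$, so that (i) is vacuous. Now $d_J<\alpha_{J^*}/6$, so $J$ lies in some $H\in\mathcal H_0(J^*)$. Eq. (10) gives $a_J(\mu)\lesssim(|J|/|H|)^{1/4}A_H^0$. Since $\sum_{J\subseteq H}|J|(|J|/|H|)^{\beta/4}\lesssim|H|$, Eq. (9) bounds the contribution of these intervals as well. ∎

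The holes may be computed from an approximation to $F$.

**Lemma 6.** *Fix $\mu$, its holes, and intensities $v_J\ge w_J$. Suppose the integrals $\int f_J\,dG$ are estimated without bias, independently across depths, with variances $\lesssim a_J(F)/(Nv_J|J|)$. Put*
$$S_H=\sum_{J:\,H\in\mathcal H(J)}\frac{a_J(\mu)}{v_J|J|}.$$
*Then the fit of order $3/2$ satisfies*
$$N^{1/2}E\,W_{3/2}^{3/2}(\hat F,F)\lesssim\sum_H|H|^{3/2}S_H^{1/2}+\{1+2^LW_1(F,\mu)\}^{1/2}.\tag{11}$$

*Proof.* For $I\subseteq J$, put $e_{IJ}=|a_J(F)-a_J(\mu)|+|g_I(G)-g_I(\mu)|$. Lemma 5(i) gives
$$a_J(F)\lesssim a_J(\mu)\,1\{I\text{ lies in a hole of }J\}+g_I(G)+e_{IJ}.$$
Using $v_J\ge w_J$ and Eq. (8), we get
$$N\sigma_I^2\lesssim\sum_{H\supseteq I}S_H+\frac{g_I(G)}{w_I|I|}+\varepsilon_I,\qquad\varepsilon_I=\sum_{J\supseteq I}\frac{e_{IJ}}{w_J|J|}.$$
The function $x\mapsto\min(\sqrt x,x/m)$ is increasing, concave and zero at zero, hence subadditive. The minimum in Eq. (7) is therefore at most a constant times
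$$N^{-1/2}\sum_{H\supseteq I}S_H^{1/2}+\frac1{Nw_I|I|^2}+N^{-1/2}\varepsilon_I^{1/2}.$$

Multiply by $|I|^{3/2}$ and sum over $I$. The first term gives the sum in Eq. (11), because $\sum_{I\subseteq H}|I|^{3/2}\lesssim|H|^{3/2}$. The second gives
$$N^{-1}\sum_s2^{3s/2}/w_s\lesssim N^{-1}2^{3L/2}\lesssim N^{-1/2}.$$
For the third, let $\Delta=W_1(F,\mu)+2^{-L}$. By Eqs. (6) and (8), the sum of $|I|\varepsilon_I$ over depth $s$ is $\lesssim4^s\Delta/w_s$. The Cauchy–Schwarz inequality then gives
$$\sum_I|I|^{3/2}\varepsilon_I^{1/2}\lesssim\sum_s(2^s\Delta/w_s)^{1/2}\lesssim(2^L\Delta)^{1/2}.\qquad∎$$

**Theorem 3.** *For $q=3/2$ and every $F$, the multilevel strategy has $E\,W_{3/2}^{3/2}(\hat F,F)\lesssim N^{-1/2}(\log N)^{1/2}$.*

*Proof.* Apply Lemma 6 with $\mu=F$ and $v_J=w_J\ge1/(L+1)$. Then $S_H\lesssim LA_H/|H|$, and Lemma 5(ii) with $\beta=1/2$ gives the result. ∎

### 3.3. A Strategy That Adapts across Arms

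We now spend additional trials near the holes. Put $\lambda=\log_2L$. Given $\mu$ and its holes, let $v_J=w_J+v_J'$, where $v_J'=0$ if $|J|<L2^{-L}$, and otherwise
$$v_J'=\frac1{\lambda\{1+a_J(\mu)\}^{1/3}}\sum_{H\in\mathcal H(J),\ |H|\ge|J|/L}\frac{|H|}{|J|}.\tag{12}$$

- **The gap-seeking strategy:** Run the multilevel strategy twice, independently. Let $\mu$ be the fit of order $1$ from the first run, and keep the fit of order $3/2$ from the second in reserve. For every $J$, run a separate screened experiment with intensity $v_J$, and report the resulting fit of order $3/2$. If these experiments call for more than $2C_1N$ trials, stop them and report the reserve fit instead.

The absolute constant $C_1$ is specified in the proof below.

**Theorem 4.** *The gap-seeking strategy always uses $O(N)$ trials. For every $F$ it has $E\,W_{3/2}^{3/2}(\hat F,F)\lesssim N^{-1/2}\log\log N$.*

*Proof.* The bound on the number of trials holds by construction. Theorem 2 gives $E\,W_1(F,\mu)\lesssim2^{-L}$. Condition on $\mu$, and first let the screened experiments run to completion.

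We split the sum defining $S_H$ into three parts.

1. Intervals with $|J|<L2^{-L}$ have $w_J\ge(\lambda+1)^{-2}$. Together they contribute $O(\lambda^2A_H/|H|)$.
2. Intervals with $|J|>L|H|$ have $w_J\ge1/(L+1)$. Together they contribute $O(A_H/|H|)$.
3. At most $\lambda+1$ intervals remain. By Eq. (12), each contributes at most $\lambda A_H(1+A_H)^{1/3}/|H|$.

Hence, by Lemma 5(ii),
$$\sum_H|H|^{3/2}S_H^{1/2}\lesssim\lambda\sum_H|H|(A_H^{1/2}+A_H^{2/3})\lesssim\lambda .$$
Averaging Eq. (11) over $\mu$ shows that the fit from the completed experiments has expected loss $O(\lambda N^{-1/2})$.

Next let $T$ be the number of trials these experiments require. Eq. (12) and Lemma 5(ii) give
$$\sum_Jv_J'|J|a_J(\mu)\le\frac{\lambda+1}{\lambda}\sum_H|H|A_H^{2/3}\lesssim1 .$$
Also $v_J'\le1$, and $v_J'=0$ for $|J|<L2^{-L}$. Lemma 4 and Eqs. (6) and (8) therefore yield
$$E(T\mid\mu)\lesssim N\sum_Jv_J|J|a_J(F)\lesssim N\{1+2^LW_1(F,\mu)/L\}.$$
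Choose $C_1$ so that $E(T\mid\mu)\le C_1N$ whenever $W_1(F,\mu)\le L2^{-L}$. By Markov's inequality, the latter condition fails with probability $O(1/L)$.

Given $\mu$, the variable $T$ is a sum of independent terms in $[0,2\cdot4^L]$. When the condition holds, its conditional variance is thus $O(4^LN)$. Chebyshev's inequality gives
$$P(T>2C_1N)\lesssim1/L+4^L/N\lesssim1/L .$$
The reserve fit is independent of this event. By Theorem 3, its use adds only $O(L^{-1}(L/N)^{1/2})$ to the expected loss. Since $\lambda\asymp\log\log N$, the proof is complete. ∎

## 4. Performance Assessment

Our comparison is analytical. Table 1 lists the orders of the worst-case error with budget $N$. Its last two rows follow from Theorems 1–4 on taking $q$th roots.

**Table 1.** Worst-case error in $W_q$.

| Strategies | $1\le q<3/2$ | $q=3/2$ | $q>3/2$ |
|---|---|---|---|
| $\sqrt N$ arms, $\sqrt N$ trials each (lower bound) | $N^{-1/(4q)}$ | $N^{-1/6}$ | $N^{-1/(4q)}$ |
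| Any fixed equal allocation (lower bound) | $(N\log N)^{-1/(2q+2)}$ | $(N\log N)^{-1/5}$ | $(N\log N)^{-1/(2q+2)}$ |
| Preassigned or arm-wise (exact order) | $N^{-1/3}$ | $N^{-1/3}(\log N)^{1/3}$ | $N^{-1/(2q)}$ |
| All (exact order) | $N^{-1/3}$ | $N^{-1/3}(\log\log N)^{2/3}$ | $N^{-1/(2q)}$ |

For the first two rows, suppose that $k$ arms are played $t$ times each, with $kt\le N$. Take $K=j=\Gamma=1$ and $\theta=\pm ck^{-1/2}$ in Section 2.2, where $c$ is a small constant. The two priors have squared Hellinger distance $O(c^2/k)$. By Eq. (4), they are at $W_q$-distance $\gtrsim k^{-1/(2q)}$. The two-point testing argument gives error $\gtrsim k^{-1/(2q)}$, even if the $k$ parameters are revealed. This proves the first row, which is Hung's allocation. It also proves the second row when $k\le(N\log N)^{q/(q+1)}$.

For larger $k$ we have $t\le k$. Theorem 3.3 of Vinayak et al. (2019) states that, in a range that includes $t\le k$ for large $k$, every estimate has worst-case expected $W_1$ error at least $1/(3e^4\sqrt{t\log k})$. Since $W_q\ge W_1$ and $t\le N/k$, the second row follows.

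**Remark 2:** The same two-point argument gives error $\gtrsim N^{-1/(2q)}$ when $N$ parameters $p_i$ are observed exactly. For $q>3/2$, therefore, $N$ Bernoulli trials are as good in the worst case as $N$ exact observations, up to a constant factor.

We now return to the bandit problem, where the cost is the number of failures.

**Corollary 1.** *There is an absolute constant $C$ with the following property for $C\sqrt n\le N\le n$. Among strategies that play $n$ trials and produce at most $N$ expected failures under every $F\in\mathcal F_0$, the smallest worst-case error over $\mathcal F_0$ has the order in the last row of Table 1.*

*Proof.* The lower bound is Theorem 1. For the upper bound, spend at most $N/2$ trials on the appropriate strategy of Section 3. Then follow the non-recalling $m$-run strategy of Berry et al. (1997) with $m=\lceil\sqrt n\rceil$. This discards each arm at its first failure until some arm gives $m$ successes in a row, and then keeps that arm.

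Put $c_m=\int p^m\,dF$. The second phase produces at most $1/c_m+n(1-c_{m+1}/c_m)$ expected failures. On $\mathcal F_0$ we have $c_m\gtrsim1/m$ and $c_m-c_{m+1}\le5/m^2$. The bound is therefore $O(\sqrt n)$, which is at most $N/2$ if $C$ is large. ∎

In particular, for $q=2$, a failure allowance of a sufficiently large multiple of $\sqrt n$ permits error of order $n^{-1/8}$ over $\mathcal F_0$, and no better. Any estimate based on Hung's learning stage has worst-case error at least of order $n^{-1/16}$.

## 5. Concluding Remarks

The accuracy of the learning stage in the empirical non-recalling $m$-run strategy can be improved by a power of the budget, for every finite Wasserstein order. A preassigned schedule achieves the whole improvement except at $q=3/2$. At that order, error $\varepsilon$ requires a budget of order $\varepsilon^{-3}\log(1/\varepsilon)$ when arms are stopped separately. It requires order $\varepsilon^{-3}\{\log\log(1/\varepsilon)\}^2$ when they may inform one another, and a single pilot estimate is enough to obtain this saving.

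These statements concern orders of magnitude. We have not determined the constants, and we make no claim that the gap-seeking strategy is preferable at moderate budgets.
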